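# How Large Must Combinatorial Benders' Cuts Be? Tight Gap Exponents for the Strip Packing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Benders' decomposition of Côté, Dell'Amico and Iori for the strip packing problem. Its master packs contiguous slices of the items, cut either vertically or horizontally, and its cuts come from small subsets of items that the slave cannot reassemble. We determine how far such cuts can raise the lower bound. Suppose that there are $n$ items of height at most $h_{\max}$, that the master receives every cut the slave can justify on a set of at most $k$ items, and that the better orientation is used. With $\mu=\min\{\sqrt n,n/k\}$, the worst-case distance from the optimum is $\mu^{1-o(1)}h_{\max}$ as $\mu\to\infty$. Thus cuts on up to $\sqrt n$ items do not change the exponent of the gap. The case $k=1$ shows that requiring contiguous processors can delay a schedule of $n$ parallel tasks by $n^{1/2-o(1)}$ times the longest processing time, and the exponent is best possible. If only vertical slices are used, a gap of this order survives all cuts on up to $(1-\delta)n$ items, for any fixed $\delta>0$.

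**Keywords:** Strip packing problem, combinatorial Benders' cut, contiguity constraints, worst-case analysis.

## 1 Introduction

An instance of the *Strip Packing Problem* (SPP) consists of a strip of integer width $W$ and of $n$ rectangular items, item $j$ having integer width $w_j\le W$ and integer height $h_j$. A *packing* places the items in the strip, axis-parallel, without rotation and without overlap. We write $\mathrm{OPT}$ for the least height of a packing, and $h_{\max}=\max_j h_j$.

Côté, Dell'Amico and Iori (2013) solve the SPP by choosing one coordinate of every item in a master problem and the other coordinate in a slave problem. Their algorithm may rotate the whole instance, so the master is one of two relaxations.

**Definition 1** *An* $x$-solution *of height $z$ gives each item an integer $x_j\in[0,W-w_j]$ so that, for every $x$, the items with $x\in[x_j,x_j+w_j)$ have total height at most $z$. Minimizing $z$ is problem $\mathrm P|cont|\mathrm C_{\max}$, also known as demand strip packing.*

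**Definition 2** *A* $y$-solution *of height $z$ gives each item an integer $y_j\in[0,z-h_j]$ so that, for every $y$, the items with $y\in[y_j,y_j+h_j)$ have total width at most $W$. Minimizing $z$ is the bin packing problem with contiguity constraints (1CBP), also known as non-contiguous parallel task scheduling.*

When the slave cannot supply the missing coordinates, the algorithm looks for a small subset of items that causes the failure. It forbids their positions by a *combinatorial Benders' cut*, and then lifts the cut. The method works well on benchmark instances, where the two relaxations are close to $\mathrm{OPT}$ and smaller subsets give stronger cuts. We ask what would be gained by taking this idea to its limit, that is, by giving the master *all* cuts on at most $k$ items for free.

**Definition 3** *An $x$-solution or $y$-solution of height $z$ is* $k$-consistent *if, for every set $C$ of at most $k$ items, the coordinates it gives to $C$ can be completed to a packing of $C$ of height at most $z$. Let $z^x_k$ and $z^y_k$ be the least heights of a $k$-consistent $x$-solution and $y$-solution.*

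Both bounds are non-decreasing in $k$. For $k=1$ they are the values of the two relaxations, and for $k=n$ they equal $\mathrm{OPT}$. Our main result describes the whole range in between.

**Theorem 1** *Let $1\le k\le n$ and $\mu=\min\{\sqrt n,n/k\}$.*

*(i) Every instance with at most $n$ items satisfies $\mathrm{OPT}\le z^y_k+6\mu h_{\max}$.*

*(ii) For every $\varepsilon>0$ there are constants $\mu_0$ and $D$ such that, whenever $\mu\ge\mu_0$, some instance with at most $n$ items satisfies*
$$\mathrm{OPT}\ \ge\ \max\{z^x_k,z^y_k\}+\mu^{1-\varepsilon}h_{\max}.$$
*In this instance there are at most $D$ distinct heights, at most $D$ items fit side by side, and $z^y_k$ equals the area bound $\sum_jw_jh_j/W$.*

The term $n/k$ is entirely due to the possibility of rotating the instance.

**Theorem 2** *Every instance with $n$ items satisfies $\mathrm{OPT}\le z^x_1+6\sqrt n\,h_{\max}$. For every $\varepsilon>0$, if $n-k$ is sufficiently large, some instance with exactly $n$ items satisfies*
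$$\mathrm{OPT}\ \ge\ z^x_k+(n-k)^{1/2-\varepsilon}h_{\max}.$$

### 1.1 Main Contributions of this Paper

- We show that both contiguous relaxations, solved to integer optimality, can miss $\mathrm{OPT}$ by $n^{1/2-\varepsilon}h_{\max}$ on the same instance. In the earlier separating examples known to us, the difference is at most $h_{\max}$.
- We find the exponent of the gap left by cuts on at most $k$ items, for every $k$, when either orientation may be used. The result does not depend on how many cuts are generated or on how they are lifted.
- We separate the two orientations. Cuts on $n/2$ items bring the 1CBP master within $O(h_{\max})$ of the optimum, but can leave the $\mathrm P|cont|\mathrm C_{\max}$ master at distance $n^{1/2-\varepsilon}h_{\max}$.
- We give an obstruction to contiguity that survives any reordering of the items and adds up over many blocks. One stack of items must exchange width with $d$ other stacks in cyclic order, and a cycle cannot be laid out on a line.

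## 2 Cuts of Bounded Size

We first fix the notation, then relate Definition 3 to the decomposition, and finally discuss earlier work.

### 2.1 Notation

Item $j$ occupies $[x_j,x_j+w_j)\times[y_j,y_j+h_j)$. By pushing items down and to the left, we may assume that a packing has integer coordinates. A *column* is one of the $W$ unit-width vertical slices of the strip. For real $y$, the *row* at height $y$ is the set of items whose vertical interval contains $y$. The distance from a real number $t$ to the nearest integer is $\|t\|$.

### 2.2 The Bounds and the Decomposition

Fix an orientation and a tentative height $z$. A *$k$-item cut* is any constraint on the master positions of a set $C$ of at most $k$ items that holds for every placement of $C$ accepted by the slave when run on $C$ alone. The combinatorial cuts (21) and the lifted cuts (33) of Côté et al. (2013) are of this kind whenever their item set has size at most $k$. So is any other lifting that adds forbidden placements of the same items.

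A master solution satisfies all $k$-item cuts exactly when it is $k$-consistent. Hence, for every $z$ with $\max\{z^x_k,z^y_k\}\le z<\mathrm{OPT}$, these cuts cannot prove that height $z$ is infeasible, in either orientation.

The master solutions constructed in Section 4 use only normal patterns: each coordinate is a sum of sizes of other items. Our lower bounds therefore also hold for masters restricted in this way. We do not model the other preprocessing rules or the separate branch-and-bound used by Côté et al.

### 2.3 Prior Work

The contiguous relaxation was introduced by Martello et al. (2003), and combinatorial Benders' cuts by Codato and Fischetti (2006). Dey et al. (2015) study the related question of how well sparse inequalities approximate a polytope.

The closest results compare the SPP with one relaxation and no cuts. Błądek et al. (2015) show that contiguous processors can increase the makespan by a factor $5/4$. Gálvez et al. (2021) give an instance with $z^x_1=4$ and $\mathrm{OPT}=5$. We do not improve these ratios. We measure the difference in units of $h_{\max}$, as is usual for asymptotic guarantees. Buchsbaum et al. (2004) compare height and load when the $x$-coordinates are fixed, whereas our lower bound must hold for all choices of both coordinates.

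Unbounded additive gaps were recently found for the configuration LP of bin packing (OpenAI 2026, Doron-Arad 2026). They do not apply here, because both contiguous relaxations are exact when all heights are equal.

The upper bound $O(\sqrt n\,h_{\max})$ is a routine use of the rounding of Kenyon and Rémila (2000); see also Sviridenko (2012). Our widths use the average-free sets of Behrend (1946), a familiar device in reductions to bin packing; see, e.g., Bringmann et al. (2026). The new parts are the cyclic construction of Section 4 and its analysis in Section 5.

## 3 What Small Cuts Achieve

**Lemma 1** *Every instance with $n$ items satisfies $\mathrm{OPT}\le z^y_k+(\lceil n/k\rceil-1)h_{\max}$.*

**Proof** Take a $k$-consistent $y$-solution of height $z^y_k$. Sort the items by non-decreasing $y_j$ and split the list into $\lceil n/k\rceil$ groups of at most $k$ consecutive items. Each group has a packing with the given $y$-coordinates. Raise the $t$-th group by $(t-1)h_{\max}$. If $j$ is in an earlier group than $j'$, then $y_j+h_j\le y_{j'}+h_{\max}$, so $j$ now lies entirely below $j'$. □

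**Lemma 2** *Every instance with $n$ items satisfies $\mathrm{OPT}\le\min\{z^x_1,z^y_1\}+3\lceil\sqrt n\,\rceil h_{\max}$.*

The proof is in the Appendix. The two lemmas give Theorem 1(i) and the first statement of Theorem 2.

## 4 A Family of Difficult Instances

The items form $d+1$ *classes*, with slightly different heights. Class $0$ is the *shuttle*, and classes $1,\dots,d$ are the *stations*. In the intended 1CBP solution each class forms one stack. Whenever the stack of a station has an item border at the same height as the stack of the shuttle, the station changes its width and the shuttle compensates.

In a packing, such an exchange wastes area unless the two stacks are adjacent. The widths below are chosen so that the exchanges cannot be avoided by reordering the items.

### 4.1 Construction

Fix $d\ge4$, and define the following constants, which depend only on $d$:
$$p=12d^3,\qquad P=p+d,\qquad a_0=0,\qquad a_i=p+i\quad(1\le i\le d),$$
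$$b_i=(d+2)^{d+1}+(d+2)^i\quad(0\le i\le d).$$
For an integer $q\ge2$, let
$$m=q^{d-1},\quad S=(2dq)^{d+1},\quad M=dS,\quad E=dMPq,\quad B=2(d+1)E,\quad W=B\sum_{i=0}^d b_i .$$
Finally, let $N\ge M$ be any multiple of $a_1a_2\cdots a_d$. The instance has $m$ *blocks*, each carrying two labels.

**Lemma 3** *There are integers $s_g\in[0,S)$ and vectors $t(g)\in\{0,\dots,q-1\}^d$, for $g=1,\dots,m$, such that:*

*(a) $s_{g_1}+\dots+s_{g_d}=d\,s_{g_0}$ implies $g_0=g_1=\dots=g_d$;*

*(b) if $g\ne g'$, then $t(g)$ and $t(g')$ differ in at least two coordinates.*

**Proof** For (b), take the $q^{d-1}$ vectors whose coordinate sum is divisible by $q$.

For (a) we follow Behrend (1946). The vectors of $\{0,\dots,2q-1\}^{d+1}$ have at most $(d+1)(2q)^2$ distinct squared norms. Thus at least $(2q)^{d-1}/(d+1)\ge m$ of them lie on one sphere. Read $m$ of these as numbers in base $2dq$. Adding $d$ such numbers causes no carry, so the equation in (a) says that a point of the sphere is the average of $d$ points of the sphere. By strict convexity, all these points coincide. □

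The items of class $i$ have height
$$\eta_i=\frac{N}{N+a_i}\in[1/2,\,1],$$
so $h_{\max}=\eta_0=1$. Multiplying all vertical lengths by $\prod_i(N+a_i)$ gives an integer instance. We always mean that instance, but express its vertical lengths in units of $h_{\max}$.

**Station items.** For $1\le g\le m$, $1\le i\le d$ and $0\le\ell<a_i$, there are $N/a_i+1$ items of *type* $(g,i,\ell)$. They belong to block $g$ and class $i$, and have width $b_iB+e_i(g,\ell)$, where
$$e_i(g,\ell)=M\bigl(P\,t_i(g)+\ell\bigr)+s_g\ \in[0,MPq). \tag{1}$$
The items of one type have total height exactly $N/a_i$. In the *reference solution* they are stacked so as to fill the vertical interval
$$\bigl[(g-1)N+\ell N/a_i,\ \ (g-1)N+(\ell+1)N/a_i\bigr). \tag{2}$$
We call the end points of these intervals *events*. All events are integers.

**Shuttle items.** For every integer $\tau\in[0,mN)$, each station $i$ has a single type $(g,i,\ell_i)$ on $[\tau,\tau+1)$. We create one item of block $g$ and class $0$, of width
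$$b_0B-\sum_{i=1}^d e_i(g,\ell_i),$$
and place it on $[\tau,\tau+1)$ in the reference solution.

Call this instance $\mathcal I(d,q,N)$. It has at most $2(d+1)mN$ items. Every row of the reference solution in $[0,mN)$ has total width $W$, so the area bound is $mN$. Every item of class $i$ has width within $E$ of $b_iB$.

### 4.2 Rows with Little Waste

A set of items is *regular* if it contains exactly one item of each class, and *full* if its total width is $W$.

**Lemma 4** *Let $R$ be a set of items of total width at most $W$. Then $|R|\le d+1$. If $R$ is not regular, its total width is at most $W-B/2$. If $R$ is full, it is regular and all its items belong to one block.*

**Proof** Every width exceeds $(d+2)^{d+1}B$, and $W<(d+2)^{d+2}B$. Hence $|R|\le d+1$.

Let $R$ contain $\nu_i$ items of class $i$, and put $\beta=\sum_i\nu_ib_i$. The width of $R$ is within $(d+1)E=B/2$ of $\beta B$. The digits of $\beta$ in base $d+2$ are $\nu_0,\dots,\nu_d,|R|$, so $\beta=\sum_ib_i$ only if $R$ is regular. A larger $\beta$ is impossible, and a smaller one gives width at most $W-B/2$.

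If $R$ is full, it is therefore regular. Let its item of class $i$ belong to block $g_i$. Reducing the total width modulo $M$ gives $s_{g_1}+\dots+s_{g_d}\equiv d\,s_{g_0}\pmod M$. Both sides lie in $[0,M)$, so they are equal, and Lemma 3(a) applies. □

Say that two full sets *agree on station $i$* if their items of class $i$ differ in width by less than $M/2$.

**Lemma 5** *If two full sets agree on at least $d-1$ stations, then they contain items of the same type for every station on which they agree.*

**Proof** Let $g$ and $g'$ be their blocks, and let $(g,i,\ell)$ and $(g',i,\ell')$ be their types for a station on which they agree. Since $M-S\ge M/2$, formula (1) gives $Pt_i(g)+\ell=Pt_i(g')+\ell'$. As $0\le\ell,\ell'<P$, we get $\ell=\ell'$ and $t_i(g)=t_i(g')$. This holds for at least $d-1$ stations, so $g=g'$ by Lemma 3(b). □

### 4.3 Solutions of the Two Masters

**Lemma 6** *If $k\le N/P^2$, then $\mathcal I(d,q,N)$ has $z^y_k=mN$.*

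**Proof** By the area bound, it suffices to show that the reference solution is $k$-consistent. Let $|C|\le k$. Join two items of $C$ when the interiors of their vertical intervals intersect. Distinct connected components can be packed independently, so assume that $C$ is connected.

The union of these interiors is then an open interval $Y$ of length at most $k$. Every event is an integer multiple of some $N/a_i$, so distinct events are at least $N/P^2$ apart. Thus $Y$ contains at most one event.

If it contains none, each class has constant width on $Y$, and we give each class its own vertical lane.

Suppose it contains an event $\tau$. A class having an item with $\tau$ in its interior has constant width on $Y$. Give these classes lanes at the left of the strip. Every other class has an item border at $\tau$, and constant width on each side of $\tau$. On both sides these classes exactly fill the remaining width. We place them side by side, separately below and above $\tau$. □

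**Lemma 7** *If $k\le mN$, then $\mathcal I(d,q,N)$ has $z^x_k\le mN+\sqrt{d^2Pm\ln W}$.*

**Proof** For every $y\in[0,mN)$, arrange the reference row at height $y$ from left to right in class order. Let $x_j(y)$ be the resulting position of item $j$. Independently for each item $j$, choose $y$ uniformly in its reference interval and set $x_j=x_j(y)$. Each arranged row covers each column once, so the expected total height of the items covering a column is $mN$.

The position of an item is deterministic unless an event lies in the interior of its vertical interval. There are at most $dPm$ events in $(0,mN)$, each interior to at most $d$ items. The load of a column is therefore a constant plus at most $d^2Pm$ independent terms in $[0,1]$.

The inequality of Hoeffding (1963) says that a sum of at most $T$ such terms exceeds its mean by $\lambda$ with probability at most $\exp(-2\lambda^2/T)$. For $T=d^2Pm$ and $\lambda=\sqrt{T\ln W}$, this is $W^{-2}$. Hence some outcome has load at most $mN+\lambda$ in all $W$ columns.

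The height of this $x$-solution is at least $mN\ge k$. Any $k$ items can be stacked within that height, so the solution is $k$-consistent. □

## 5 Every Packing Wastes Area

Let $\sigma=1/(10dP^2)$.

**Proposition 1** *In every packing of $\mathcal I(d,q,N)$, and for every $y_0$, the window $[0,W]\times[y_0,y_0+N]$ has uncovered area greater than $\sigma M/4$.*

The proof takes up this section. Suppose that some window has uncovered area at most $\sigma M/4$, and put
$$r=5d\sigma N=\frac{N}{2P^2}.$$
Call a column *good* if its uncovered length in the window is at most $\sigma$. The following facts hold within the window.

- **(F1)** The heights of the rows that are not regular have measure at most $\sigma$. Indeed, each such row leaves width at least $B/2\ge M/4$ uncovered, by Lemma 4.
- **(F2)** The heights of the rows that are not full have measure less than $r$. Indeed, each such row leaves width at least $1$ uncovered, and $\sigma M/4<r$.
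- **(F3)** At most $M/4$ columns are not good.

### 5.1 When a Column Can Change Class

We first show that the item borders of each class lie close to an arithmetic progression.

Let $\nu_i(y)$ be the number of items of class $i$ in the row at height $y$, and define
$$F_i(y)=\frac1{\eta_i}\int_{-\infty}^y\nu_i(t)\,dt,\qquad G_i(y)=F_i(y_0)+\frac{y-y_0}{\eta_i}.$$
Thus $F_i(y)$ counts the items of class $i$ below height $y$, an item crossing that height being counted fractionally. We have $\nu_i=1$ on regular rows and $|\nu_i-1|\le d$ everywhere. By (F1), $|F_i-G_i|\le2d\sigma$ throughout the window.

Let $y\in[y_0+1,y_0+N-1]$ be the bottom or top of an item of class $i$. This item lies inside the window and has height greater than $\sigma$, so it belongs to a regular row, say at height $v$. Then $F_i(v)+(y-v)/\eta_i$ is an integer. Since $G_i(y)=G_i(v)+(y-v)/\eta_i$, we obtain
$$\|G_i(y)\|\le2d\sigma. \tag{3}$$

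Say that two distinct classes $i,i'$ *meet* at a real number $y$ if $G_i(y)-G_{i'}(y)$ is an integer. This difference is an affine function with slope $(a_i-a_{i'})/N$, of absolute value at least $1/N$. Therefore
$$\|G_i(y)-G_{i'}(y)\|\le\delta\quad\Longrightarrow\quad i\text{ and }i'\text{ meet within distance }\delta N\text{ of }y. \tag{4}$$

**Lemma 8** *Let $y_0+1\le v<v'\le y_0+N-1$. Suppose a good column is covered by class $i$ at height $v$ and by class $i'\ne i$ at height $v'$. Then each of $i$ and $i'$ meets some other class within distance $r$ of $[v,v']$.*

**Proof** Follow the column upwards from $v$ to the first change of class. An item of class $i$ with top $y$ is followed by an item of a class $i''\ne i$ with bottom $y'$, where $v\le y\le y'\le v'$. The column is good, so $y'-y\le\sigma$. By (3), and because $G_{i''}$ has slope at most $2$,
$$\|G_i(y)-G_{i''}(y)\|\le4d\sigma+2\sigma\le5d\sigma .$$
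Now (4) gives the claim for $i$. For $i'$, use the last change of class before $v'$. □

### 5.2 The Shuttle Visits the Stations Cyclically

Call a meeting of the shuttle with a station a *contact*. The contacts of station $i$ are spaced exactly $N/a_i$ apart.

**Lemma 9** *There are contacts $c_0<c_1<\dots<c_{3d}$ in $[y_0+1,y_0+N-1]$ such that:*

*(a) they are the only meetings in $[c_0,c_{3d}]$, and at $c_u$ the shuttle meets a single station $i(u)$;*

*(b) $c_{u+1}-c_u>3r$;*

*(c) the sequence $i(u)$ has period $d$, and any $d$ consecutive terms list all the stations.*

**Proof** Meetings of two given stations are at least $N/(d-1)$ apart, so at most $d$ of them lie in the window. Altogether the window contains fewer than $d^3/2$ meetings between stations. Hence it contains an open interval of length $N/d^3=12N/p$ with no such meeting. Let $I$ be the closed middle third of this interval. It has length $4N/p\ge1$, and is at distance at least $4N/p$ from the ends of the window and from every meeting between stations.

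Suppose distinct stations $i,i'$ have contacts $y,y'\in I$ with $|y-y'|\le3r$. Then
$$\|G_i(y)-G_{i'}(y)\|=\|G_0(y)-G_{i'}(y)\|\le3rP/N.$$
By (4), the two stations meet within distance $3rP=3N/(2P)<4N/p$ of $y$, a contradiction. Contacts of one station are at least $N/P>3r$ apart. So all contacts in $I$ are more than $3r$ apart, and each involves a single station.

Next, take two consecutive contacts of a station $i$ in $I$. Between them, $G_i-G_0$ increases from one integer to the next. For any other station $i'$, the function $G_{i'}-G_i$ stays strictly between two consecutive integers. Their sum $G_{i'}-G_0$ is increasing, and so it passes through exactly one integer. Thus, between consecutive contacts of one station in $I$, every other station has exactly one contact.

Finally, $I$ contains four consecutive contacts of station $1$, because $N/a_1<N/p$. These four and the contacts between them satisfy (a)–(c). □

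### 5.3 Proof of Proposition 1

For $0\le u<3d$, let $J_u=(c_u+r,\ c_{u+1}-r)$. By Lemma 9(b) and (F2), each $J_u$ contains the height of a full row.

**Between two contacts nothing changes.** A full row covers every column. By Lemmas 8 and 9(a), a good column is covered by the same class in all full rows of $J_u$. Let $X_i(u)$ be the set of good columns covered by class $i$ in these rows.

List the good columns from left to right, and call a set of consecutive members of this list a *run*. Full rows are regular and all items are wider than $M/4$. So, by (F3), the sets $X_0(u),\dots,X_d(u)$ partition the list into nonempty runs. Moreover, in a full row of $J_u$, the item of class $i$ has a width $w$ with
$$|X_i(u)|\le w\le|X_i(u)|+M/4. \tag{5}$$
By Lemma 5, each station has one and the same type in all full rows of $J_u$.

**At a contact only two classes can change.** Let $1\le u<3d$, and take full rows at heights $v\in J_{u-1}$ and $v'\in J_u$. The only meeting within distance $r$ of $[v,v']$ is $c_u$. Lemma 8 gives
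$$X_i(u-1)=X_i(u)\qquad\text{for all }i\notin\{0,i(u)\}. \tag{6}$$
By (5) and Lemma 5, every station other than $i(u)$ has the same type in $J_{u-1}$ and in $J_u$. The same holds for station $i(u)$ if its run is also unchanged.

**The station in contact must change.** We claim that
$$X_{i(u)}(u-1)\ne X_{i(u)}(u)\qquad\text{for }d\le u\le2d. \tag{7}$$
Otherwise, station $i=i(u)$ has a single type in all full rows of $J_{u-d},\dots,J_{u+d-1}$. By Lemma 9(c), $c_{u+d}-c_{u-d}=2N/a_i$, so these $2d$ intervals have total length $2N/a_i-4dr$. By (F2), their full rows have measure greater than
$$\frac{2N}{a_i}-(4d+1)r>\frac N{a_i},$$
where we used $(4d+1)r<N/P\le N/a_i$. But all the items of that type together have height $N/a_i$. This proves (7).

**A change requires adjacency.** Let $d\le u\le2d$. By (6), the union $U$ of the runs of the shuttle and of station $i(u)$ is the same in $J_{u-1}$ and $J_u$. By (7), it is divided differently between the two classes.

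Suppose $U$ is not a run. Then it consists of two maximal runs, which must be the runs of the two classes in both intervals. So the two classes have swapped their runs. By (5), a shuttle item and a station item then differ in width by at most $M/4$. This is impossible, since items of different classes differ in width by at least $B-2E>M/4$.

Thus $U$ is a run. Consequently, the run of the shuttle is adjacent to that of station $i(u)$ both in $J_{u-1}$ and in $J_u$. Together with (6), this also shows that the left-to-right order of the stations is the same in the two intervals.

**The contradiction.** The stations therefore have one fixed left-to-right order in $J_d,\dots,J_{2d-1}$. In each such $J_u$, the shuttle is adjacent to both $i(u)$ and $i(u+1)$, so these two stations are consecutive in that order. By Lemma 9(c),
$$i(d),\ i(d+1),\ \dots,\ i(2d)=i(d)$$
is a cycle through all $d\ge4$ stations. Every station thus has two distinct neighbours in the order. The leftmost station has only one, a contradiction. □

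## 6 Proofs of the Main Theorems

In this section, the constants in asymptotic notation depend only on $d$.

An optimal packing of $\mathcal I(d,q,N)$ has height at least $mN$ and leaves area $W(\mathrm{OPT}-mN)$ uncovered. Apply Proposition 1 to the $m$ windows starting at $0,N,\dots,(m-1)N$. Since $W=\Theta(Mq)$, we obtain
$$\mathrm{OPT}-mN>\frac{m\sigma M}{4W}=\Omega(q^{d-2}). \tag{8}$$
The error term of Lemma 7 is $O(q^{(d-1)/2}\sqrt{\log q})$, which is $o(q^{d-2})$ because $d\ge4$. Neither estimate depends on $N$. Hence, for large $q$ and all $k\le N/P^2$, Lemmas 6 and 7 give
$$\mathrm{OPT}-\max\{z^x_k,z^y_k\}=\Omega(q^{d-2})\,h_{\max}. \tag{9}$$

**Proof of Theorem 1** Part (i) follows from Lemmas 1 and 2.

For (ii), choose $d\ge4$ with $(d-2)/(d+1)>1-\varepsilon$, and set $D=d+1$. Let $q=\lfloor\mu^{1/(d+1)}\rfloor$, and let $N$ be the least multiple of $a_1\cdots a_d$ that is at least $\max\{M,P^2k\}$.

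Then $M=O(\mu)$, $N=O(\mu+k)$ and $m\le\mu^{1-2/(d+1)}$. Since $\mu^2\le n$ and $\mu k\le n$, the number of items is
$$O(mN)=O\bigl(\mu^{-2/(d+1)}\,n\bigr),$$
which is at most $n$ for large $\mu$. By (9), the gap is $\Omega(\mu^{(d-2)/(d+1)})h_{\max}$, which exceeds $\mu^{1-\varepsilon}h_{\max}$ for large $\mu$. The remaining assertions follow from the construction and from Lemmas 4 and 6. □

**Proof of Theorem 2** The upper bound follows from Lemma 2.

For the lower bound, apply Theorem 1(ii) with $n-k$ in place of $n$ and with cut size $1$. We obtain an instance with $n'\le n-k$ items and $\mathrm{OPT}\ge z^x_1+(n-k)^{1/2-\varepsilon}h_{\max}$. Add $n-n'\ge k$ items of width $W$ and height $h_{\max}$. Both $\mathrm{OPT}$ and $z^x_1$ increase by exactly $(n-n')h_{\max}$. Now $z^x_1\ge kh_{\max}$, so any $k$ items can be stacked within height $z^x_1$. Therefore $z^x_k=z^x_1$. □

The full-width items serve only to bring $k/n$ close to one. Without them, Lemma 7 already covers all cuts on up to a fraction $1/(2d+2)$ of the items.

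We also record the case without cuts in scheduling terms. Here a task needs a given number of processors for a given time, and a schedule is *contiguous* if every task receives consecutively numbered processors.

**Corollary 1** *For every fixed $d\ge4$ there are arbitrarily large $Z$ and sets of parallel tasks, with $d+1$ distinct processing times in $[1/2,1]$, that have a non-contiguous schedule of makespan $Z$ without idle time, while every contiguous schedule has makespan $Z+\Omega(Z^{1/2-1/d})$.*

**Proof** Take the least admissible $N$, so that $Z=mN=\Theta(q^{2d})$. The reference solution is the required non-contiguous schedule on $W$ processors. Contiguous schedules are packings, so (8) applies. □

## 7 Conclusions

We determined the exponent of the worst-case additive gap that remains after all Benders' cuts on at most $k$ items have been added to the better of the two contiguous relaxations. A better search for small infeasible subsets, or a stronger lifting on the same items, cannot reduce this exponent. For $k$ above $\sqrt n$, the simple procedure of Lemma 1 attains it.

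These are worst-case statements with large constants, and they do not conflict with the good behaviour of the decomposition on benchmark instances.

Two questions remain. Our bounds differ by a factor $\mu^{o(1)}$. For the $\mathrm P|cont|\mathrm C_{\max}$ master alone, Theorem 2 gives the right exponent when $n-k=n^{1-o(1)}$, but we do not know the exponent when $n-k$ is smaller.

## References

Behrend, F.A. 1946. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences* **32** 331–332.

Błądek, I., M. Drozdowski, F. Guinand, X. Schepler. 2015. On contiguous and non-contiguous parallel task scheduling. *Journal of Scheduling* **18** 487–495.

Bringmann, K., A. Dürr, K. Węgrzycki. 2026. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999.

Buchsbaum, A.L., H. Karloff, C. Kenyon, N. Reingold, M. Thorup. 2004. OPT versus LOAD in dynamic storage allocation. *SIAM Journal on Computing* **33** 632–646.

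Codato, G., M. Fischetti. 2006. Combinatorial Benders' cuts for mixed-integer linear programming. *Operations Research* **54** 756–766.

Côté, J.-F., M. Dell'Amico, M. Iori. 2013. Combinatorial Benders' cuts for the strip packing problem. Technical Report CIRRELT-2013-27.

Dey, S.S., M. Molinaro, Q. Wang. 2015. Approximating polyhedra with sparse inequalities. *Mathematical Programming* **154** 329–352.

Doron-Arad, I. 2026. Additive $\Omega(\log^*\mathrm{OPT})$ gap for bin packing with three items per bin. arXiv:2611.09447.

Gálvez, W., F. Grandoni, A. Jabal Ameli, K. Khodamoradi. 2021. Approximation algorithms for demand strip packing. arXiv:2105.08577.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58** 13–30.

Kenyon, C., E. Rémila. 2000. A near-optimal solution to a two-dimensional cutting stock problem. *Mathematics of Operations Research* **25** 645–656.

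Martello, S., M. Monaci, D. Vigo. 2003. An exact approach to the strip packing problem. *INFORMS Journal on Computing* **15** 310–319.

OpenAI. 2026. Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math.

Sviridenko, M. 2012. A note on the Kenyon–Remila strip-packing algorithm. *Information Processing Letters* **112** 10–12.

## 8 Appendix

### 8.1 Proof of Lemma 2

We follow the rounding of Kenyon and Rémila (2000). Write $h=h_{\max}$, $K=\lceil\sqrt n\,\rceil$ and $z=\min\{z^x_1,z^y_1\}$. Cut each item $j$ into $h_j$ slices of height one.

The slices fit into $z$ bins of capacity $W$. For a $y$-solution this is immediate. For an $x$-solution, view each slice of item $j$ as the interval $[x_j,x_j+w_j)$. No point lies in more than $z$ of these intervals, so they can be partitioned into $z$ families of disjoint intervals.

List the slices by non-increasing width, keeping those of one item together. Split the list into groups of $Kh$ slices, the last possibly smaller. There are at most $K$ groups. Round every width up to the largest width in its group. Each rounded slice outside the first group can replace a distinct original slice of the preceding group. Hence all rounded slices fit into $z+Kh$ bins.

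Consider the cutting stock LP with one covering constraint per group, where a pattern is a multiset of groups whose rounded widths sum to at most $W$. Its value is at most $z+Kh$, and a basic optimal solution uses at most $K$ patterns. For a pattern of value $\xi$, open a shelf of height $\xi+h$ and divide it into vertical slots according to the pattern.

Now take the items whose slices all lie in one group. Stack them in the slots of that group, moving to the next slot as soon as the stack reaches height $\xi$. No slot overflows, and the covering constraint ensures that all these items are placed.

Fewer than $K$ items have slices in more than one group. Stack them on top. The total height is at most $(z+Kh)+Kh+Kh=z+3Kh$. □
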